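# The Worst Case of the Set-Covering Bound for Euclidean *p*-Center Problems

Claude

*Autonomous unpublished manuscript*

The set-covering bound $LB^*$ of Elloumi, Labbé, and Pochet is at least one third of the optimal $p$-center radius in every metric space. We determine how far this guarantee can be improved when clients and sites are finite sets in a Euclidean space of any dimension. Let $R_n=1+2\cos(\pi/n)$. For every even $n\ge16$, we show that a fractional cover can be rounded by multiplying its radius by $R_n$ and its size by at most $1+1/(n+1)$. A planar example shows that this size factor is exact. Consequently, for $p\ge15$, the worst-case ratio of the optimal radius to $LB^*$ lies between $R_{p-1}$ and $R_{p+1}$, and so equals $3-\pi^2/p^2+O(p^{-3})$. We also study the fault-tolerant $\alpha$-neighbor problem, in which clients and sites coincide and only points without a facility require service. For every $\alpha\ge3$, we prove that its known approximation factor 2 is optimal even in the Euclidean plane, unless $P=NP$.

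*Key words:* facility location; $p$-center; integrality gap; Euclidean distances; fault tolerance

## 1. Introduction

Consider $N$ clients and $M$ sites. The radius of a set $S$ of sites is the largest distance from a client to its nearest site in $S$. The $p$-center problem asks for the least radius $OPT_p$ of a set with $|S|\le p$. We call an instance *Euclidean* if clients and sites are points of some $\mathbb R^d$ with unweighted, unrounded Euclidean distances. We call it *symmetric* if the sites are exactly the clients.

For $\delta>0$, consider the following problem.

**Problem $(SC_\delta)$**

$$\min\sum_f y_f\quad\text{subject to}\quad\sum_{f:\,\|f-u\|\le\delta}y_f\ge1\ \text{ for every client }u,\qquad y_f\in\{0,1\}.$$

Write $(LSC_\delta)$ for its linear relaxation and $v(\cdot)$ for an optimal value. The bound $LB^*$ of Elloumi et al. (2004) is the least $\delta$ with $v(LSC_\delta)\le p$. Using ideas of Hochbaum and Shmoys (1986), they prove that $OPT_p\le3LB^*$ under the triangle inequality, and that $OPT_p\le 2LB^*$ in the symmetric case. They observe very small gaps on their Euclidean test problems, which are symmetric. Gaar and Sinnl (2022) later showed that the best bound obtained from their lifted inequalities is again $LB^*$.

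Euclidean geometry is known to help other methods. For general sites, Nagarajan et al. (2020) obtain the approximation factor $1+\sqrt3$ by solving an integer edge-cover problem, and factors below $\sqrt7$ are NP-hard (Feder and Greene 1988). This algorithm gives no guarantee for $LB^*$, because a fractional edge cover may be smaller than every integer one. For symmetric planar instances, factors below $\sqrt{2+\sqrt3}\approx1.93$ are NP-hard (Mentzer 1988; see also Chen 2021). We know of no earlier upper bound below 3 on $OPT_p/LB^*$ for general Euclidean instances with a given $p$.

Our main result is the following. Throughout, $R_n=1+2\cos(\pi/n)$.

**Theorem 1.** *Let $n\ge16$ be even and let $R_n\le R<R_{n+1}$. For every Euclidean instance and every $\delta>0$ such that $(LSC_\delta)$ is feasible,*

$$v(SC_{R\delta})\le\Big(1+\frac1{n+1}\Big)\,v(LSC_\delta).\tag{1}$$

*Equality holds for an instance in the plane.*

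In §2 we give the extremal instances, which are regular polygons. The main work is to show that no configuration is worse, in any dimension. In §3 we prove three geometric lemmas, and in §4 we use them in a rounding algorithm. In §5 we deduce the worst-case performance of $LB^*$, with or without additional facilities.

In §6 we consider the $\alpha$-neighbor problem of Krumke (1995), a fault-tolerant version of the symmetric problem. It has 2-approximation algorithms in every metric space (Chaudhuri et al. 1998, Khuller et al. 2000), and Gaar and Sinnl (2023) study lower bounds and exact methods for it. We prove a matching hardness result in the Euclidean plane for every $\alpha\ge3$. Section 7 lists what remains open.

## 2. The Extremal Instances

**Example 1.** Let $q\ge3$ be odd. Take a regular $2q$-gon with unit sides, and let its vertices be clients and sites alternately. Each site is at distance 1 from two clients. Its distance to any other client is at least

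$$\frac{\sin(3\pi/2q)}{\sin(\pi/2q)}=R_q.$$

For $1\le R<R_q$, each site therefore covers exactly two consecutive clients. Hence $v(LSC_1)=q/2$ and $v(SC_R)=(q+1)/2$. □

With $q=n+1$, this proves the equality statement of Theorem 1. Odd cycles are the classical obstruction to the integrality of edge covers, and we claim no novelty for the idea of using them. Edge covers also underlie the Euclidean algorithms of Lee et al. (2022) and Angelidakis et al. (2021).

## 3. Three Geometric Lemmas

It suffices to prove (1) for $\delta=1$ and $R=R_n$. In §§3–4 we fix these values and put $\varphi=\pi/n$, so that $R-1=2\cos\varphi$ and $\varphi\le\pi/16$.

A site *serves* a client if their distance is at most 1, and *covers* it if their distance is at most $R$. Two clients are *neighbors* if some site serves both. Since $(LSC_1)$ is feasible, every client is its own neighbor. We will often use the fact that a site serving $u$ covers every client within distance $R-1$ of $u$.

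**Lemma 1.** *Suppose that $\|a\|,\|b\|\le1$ and $\|a+b\|>R-1$. Then $\|a-b\|<2\sin\varphi$, and each of $a,b$ makes an angle less than $\varphi$ with $a+b$. In particular, $\angle(a,b)<2\varphi$.*

*Proof.* The first claim follows from the parallelogram law. Put $s=\|a+b\|$ and $t=\|b\|$. Then $0<t\le1$ and $s^2>2$, so $(s^2-1)/t+t\ge s^2$. The law of cosines gives

$$\cos\angle(b,a+b)\ge\frac{s^2+t^2-1}{2st}\ge\frac s2>\cos\varphi.$$

The same argument applies to $a$. □

The next lemma says that the neighbors of a client that are missed by one of its sites all lie in a small region on the opposite side.

**Lemma 2.** *Let site $f$ serve client $u$, and let site $g$ serve clients $u$ and $u'$. Suppose that $\|f-g\|>R-1$ and $\|u-u'\|>R-1$. Then every neighbor of $u$ is covered by $f$ or lies within distance $R-1$ of $u'$.*

*Proof.* Put $\sigma=2\sin\varphi$, $a=u-f$, $b=g-u$, and $c=u'-g$. By Lemma 1, $\|a-b\|<\sigma$ and $\|b-c\|<\sigma$.

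Let $x$ be a neighbor of $u$ that $f$ does not cover. Write $x-u=b'+c'$ with $\|b'\|,\|c'\|\le1$. Since $\|a+b'+c'\|>R$, both $\|a+b'\|$ and $\|a+c'\|$ exceed $R-1$. By Lemma 1 again,

$$\|x-u'\|\le\|b'-a\|+\|c'-a\|+2\|a-b\|+\|b-c\|<5\sigma.$$

Finally, $5\sigma\le2\cos\varphi$ because $\tan(\pi/16)<1/5$. □

The last lemma shows that a chain of such misses needs many steps to return to its starting point. Projecting onto a middle direction is the standard device from the proof of Schur's comparison theorem for curves.

**Lemma 3.** *Let $m$ be even, with $2\le m\le n-2$. Let $g_i$ serve $u_i$ and $u_{i+1}$ for $i=1,\dots,m$. Suppose that*

$$\|u_{i+1}-u_i\|>R-1\quad(1\le i\le m),$$

$$\|u_{i+1}-g_{i-1}\|>R\quad(2\le i\le m).\tag{2}$$

*Then $\|u_{m+1}-u_1\|>2$.*

*Proof.* Put $s_i=u_{i+1}-u_i$ and $b_i=u_{i+1}-g_i$. Then $2-\varphi^2<\|s_i\|\le2$, and (2) says that $\|b_{i-1}+s_i\|>R$. We claim that

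$$\angle(b_i,s_i)<\varphi,\qquad\angle(b_{i-1},b_i)<2\varphi,\qquad\angle(b_{i-1},s_i)<\tfrac74\varphi.\tag{3}$$

The first two bounds follow from Lemma 1, the second because $\|b_{i-1}+b_i\|>R-1$. If the third failed, then, since $\varphi<1/5$,

$$\|b_{i-1}+s_i\|^2\le5+4\cos\tfrac74\varphi\le9-\tfrac{49}8\varphi^2+2\varphi^4\le9-6\varphi^2\le R^2,$$

which contradicts (2).

Let $k=m/2$, and let $e$ be the unit vector in the direction of $b_k$. By (3), for $j=1,\dots,k$,

$$\angle(s_{k+1-j},e)<(2j-1)\varphi,\qquad\angle(s_{k+j},e)<(2j-\tfrac14)\varphi.$$

All these bounds are less than $\pi$, and at most $n/2$ of them are less than $\pi/2$. If $\theta$ is the bound for $s_i$, then $s_i\cdot e\ge2\cos\theta-\varphi^2$ when $\theta<\pi/2$, and $s_i\cdot e\ge2\cos\theta$ otherwise. Hence

$$(u_{m+1}-u_1)\cdot e\ge2A_k-\frac{\pi\varphi}2,\qquad A_k=\sum_{j=1}^k\Big(\cos\big((2j-1)\varphi\big)+\cos\big((2j-\tfrac14)\varphi\big)\Big).$$

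The summands decrease with $j$. Thus $A_k$ is concave on $1\le k\le n/2-1$ and is smallest at an endpoint. We have $A_1>1.8$. For the other endpoint, telescoping gives

$$\sum_{j=1}^{n/2-1}\cos\big((2j-c)\varphi\big)=\frac{\cos\varphi\,\sin(c\varphi)}{\sin\varphi}.$$

Taking $c=1$ and $c=1/4$, and using $\sin\varphi\le4\sin(\varphi/4)$, we get $A_{n/2-1}\ge\frac54\cos\varphi$. Therefore

$$\|u_{m+1}-u_1\|\ge\frac52\cos\frac\pi{16}-\frac{\pi^2}{32}>2.45-0.31>2.\qquad\square$$

## 4. A Rounding Algorithm

As in the method of Hochbaum and Shmoys, we repeatedly select clients, cover all their neighbors, and delete those neighbors. At radius $R<3$, selecting one client at a time may fail. We therefore select paths and cycles as well.

Let $U$ be the set of clients not yet deleted. A *taut path* is a sequence $u_1,g_1,u_2,\dots,g_{m-1},u_m$, with $m\ge2$ distinct clients of $U$, such that:

- $g_i$ serves $u_i$ and $u_{i+1}$;
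- nonconsecutive clients are not neighbors;
- consecutive clients are more than $R-1$ apart, and so are consecutive sites.

The path *extends at $u_m$* if some $z\in U$ is a neighbor of $u_m$, is a neighbor of no other $u_i$, and is not covered by $g_{m-1}$. Appending a site that serves $u_m$ and $z$, followed by $z$, then gives a taut path. Indeed, both new distance conditions follow from $\|z-g_{m-1}\|>R$. Extension at $u_1$ is defined in the same way.

For a taut path, put

$$T=\{g_i: i\text{ odd},\ i\le m-1\}\cup\{g_{m-1}\}.$$

This set has $\lceil m/2\rceil$ elements, contains $g_1$ and $g_{m-1}$, and serves every client of the path.

**Proposition 1.** *Consider a taut path that extends at neither end.*

(i) *The set $T$ covers all neighbors of $u_2,\dots,u_{m-1}$.*

(ii) *Suppose that $z\in U$ is a neighbor of some $u_i$ and is not covered by $T$. Then $z$ is not on the path, and its neighbors on the path are exactly $u_1$ and $u_m$.*

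*Proof.* (i) For $1<i<m$, one of $g_{i-1},g_i$ belongs to $T$. Apply Lemma 2 with $f$ equal to this site and $g$ equal to the other. The corresponding client $u'$ is on the path, so $T$ serves it.

(ii) The client $z$ is not on the path because $T$ serves the path. By (i), it can be a neighbor only of the two ends. Neither $g_1$ nor $g_{m-1}$ covers it, so if it were a neighbor of only one end, the path would extend there. □

In case (ii), set $u_0=u_{m+1}=z$. Choose a site $g_0$ serving $z$ and $u_1$, and a site $g_m$ serving $u_m$ and $z$. Since $z$ is more than $R$ away from both $g_1$ and $g_{m-1}$, we have

$$\|u_{i+1}-u_i\|>R-1\quad(0\le i\le m),\qquad\|g_i-g_{i-1}\|>R-1\quad(1\le i\le m).\tag{4}$$

The algorithm below opens sites and builds a dual solution $w$, which is initially zero.

**Algorithm *Round***

*Input:* a Euclidean instance with $(LSC_1)$ feasible, and an even $n\ge16$.

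*Output:* a set $S$ of open sites, and client weights $w$.

- **Init.** Let $U$ be the set of all clients.
- **Step 0.** If $U$ is empty, stop. Otherwise choose $u\in U$ and a site $f$ serving it.
- **Step 1.** If $f$ covers all neighbors of $u$ in $U$, open $f$, set $w_u=1$, and go to Step 7. Otherwise take a neighbor $x\in U$ not covered by $f$ and a site $g$ serving $u$ and $x$. Start with the taut path $u,g,x$.
- **Step 2.** Extend the path until it extends at neither end, and form $T$.
- **Step 3.** If $T$ covers all neighbors in $U$ of the path's clients, open $T$, give weight 1 to each $u_i$ with $i$ odd, and go to Step 7. Otherwise choose $z,g_0,g_m$ as above.
- **Step 4.** If $m$ is odd, open $g_0,g_2,\dots,g_{m-1}$, give weight 1 to $u_1,u_3,\dots,u_m$, and go to Step 7.
- **Step 5.** If $m<n$, *shift* the path: replace it by $u_2,g_2,\dots,u_m,g_m,z$, renumber, and go to Step 2.
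- **Step 6.** If $g_m$ covers all neighbors of $z$, put $h=g_m$. Otherwise let $h$ serve both $z$ and a neighbor of $z$ not covered by $g_m$. Open $T\cup\{h\}$, and give weight $1/2$ to each of $z,u_1,\dots,u_m$.
- **Step 7.** Delete from $U$ all neighbors of the clients just given positive weight, and go to Step 0.

**Proposition 2.** *Algorithm Round stops after polynomially many distance comparisons. Its output $S$ covers every client, and $|S|\le\big(1+\frac1{n+1}\big)v(LSC_1)$.*

*Proof.* Call one passage from Step 0 to Step 7 a round.

*Termination.* A shifted path is taut by Proposition 1(ii) and (4). Suppose that a path with $m$ clients is shifted $m-2$ times without being extended. Each appended client is more than $R$ away from the site that was last on the path before the shift. The resulting path therefore satisfies (2) for $2\le i\le m-1$.

If one more shift occurred without an extension, (2) would also hold for $i=m$, with $u_{m+1}=z$. Here $m$ is even and at most $n-2$, so Lemma 3 would give $\|z-u_1\|>2$. This is impossible because $z$ and $u_1$ are neighbors.

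Thus at most $m-2$ shifts occur at each length $m$. The length never decreases during a round and is at most $N$. Each round deletes a client, so there are at most $N$ rounds.

*Coverage.* We check that every deleted client is covered. In Steps 1 and 3, this is the condition tested.

In Step 4, the opened sites serve all of $z,u_1,\dots,u_m$. For each $1\le i\le m$, one of $g_{i-1},g_i$ is open. By (4) and Lemma 2, all neighbors of $u_i$ are covered.

In Step 6, the opened sites again serve all of $z,u_1,\dots,u_m$, and the same argument handles the neighbors of $u_1,\dots,u_m$. It remains to consider the neighbors of $z$ when $h\ne g_m$. In that case $h$ serves a client more than $R$ away from $g_m$, so $\|h-g_m\|>R-1$. Lemma 2, applied with $(f,u,g,u')=(h,z,g_m,u_m)$, shows that every neighbor of $z$ is covered by $h$ or by $g_{m-1}$.

*Dual feasibility.* We show that each site serves clients of total weight at most 1. By Step 7, clients weighted in different rounds are not neighbors. Clients given weight 1 in the same round are not neighbors either. The clients weighted in Step 6 form a chordless cycle of the neighbor relation, of length $m+1\ge17$, so a site serves at most two of them. Weak duality now gives $\sum_uw_u\le v(LSC_1)$.

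*Size.* In Steps 1, 3, and 4, the number of opened sites equals the added weight. Step 6 opens at most $(m+2)/2$ sites and adds weight $(m+1)/2$, where $m\ge n$. Summing over the rounds proves the bound. □

Together with Example 1, this proves Theorem 1.

## 5. Worst-Case Performance of $LB^*$

For an integer $t\ge0$, let $\rho(p,t)$ be the supremum of $OPT_{p+t}/LB^*$ over Euclidean instances with $LB^*>0$. Here $LB^*$ is computed for $p$ facilities, while the integer solution may use $t$ additional ones.

**Corollary 1.** *Let $n\ge16$ be even, and suppose that $n-1\le p/(t+1)<n+1$. Then*

$$R_{n-1}\le\rho(p,t)\le R_n.$$

*The lower bound holds already for instances in the plane.*

*Proof.* Apply Theorem 1 with $\delta=LB^*$. It gives a cover of radius $R_nLB^*$ whose size is at most $p+p/(n+1)<p+t+1$. This proves the upper bound.

For the lower bound, put $q=n-1$. Take $2(t+1)$ copies of Example 1, together with $p-q(t+1)$ isolated clients, each with a site at its own position. Place all these components far apart in the plane. Then $v(LSC_1)=p$. The polygon clients have no site at distance less than 1, so $LB^*=1$. Any cover of radius less than $R_q$ has at least

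$$(t+1)(q+1)+p-q(t+1)=p+t+1$$

sites. □

Taking $t=0$ and $n=2\lceil p/2\rceil$ gives the following result.

**Corollary 2.** *For $p\ge15$, we have $R_p\le\rho(p,0)\le R_{p+1}$ if $p$ is odd, and $R_{p-1}\le\rho(p,0)\le R_p$ if $p$ is even. In particular,*

$$\rho(p,0)=3-\frac{\pi^2}{p^2}+O(p^{-3}).$$

More generally, Corollary 1 shows that $3-\rho(p,t)$ is asymptotic to $\pi^2(t+1)^2/p^2$ as $p/(t+1)\to\infty$. Reducing the factor 3 by a small fixed $\varepsilon$ thus requires about $(\sqrt\varepsilon/\pi)\,p$ additional facilities when $p$ is large, and this number suffices in every dimension.

## 6. The Fault-Tolerant *p*-Center Problem in the Plane

In the *$\alpha$-neighbor $p$-center problem*, we are given $N$ points and open at most $p$ of them. The radius is the least $r$ such that every closed point has at least $\alpha$ open points within distance $r$. Open points require no service. This is the model of Krumke (1995). It differs from the variant formulated by Elloumi et al. (2004), in which every client requires $\alpha$ facilities. We first allow several points to share a location.

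**Theorem 2.** *Fix $\alpha\ge3$. For the $\alpha$-neighbor $p$-center problem in the Euclidean plane, with coincident points allowed, it is NP-hard to distinguish optimal radius at most 1 from optimal radius at least 2.*

The proof starts from a subdivided grid drawing, as in the unit disk graph reductions of Clark et al. (1990). At a junction of three paths, some nonadjacent points are necessarily less than 2 apart. We choose multiplicities that make these short distances irrelevant.

*Proof.* Maximum stable set is NP-hard on planar graphs of maximum degree 3 (Garey and Johnson 1977). Vertices of degree at most 1 can be selected greedily, so we may assume that all degrees are 2 or 3. Such a graph $G$ has a drawing on a grid of polynomial size, computable in polynomial time, whose edges are internally disjoint grid paths (Valiant 1981).

*Locations.* Scale the drawing by 20, and put locations at unit spacing along its edges. Call a location *tight* if both of its coordinates are even, and *loose* otherwise. All original vertices and all bends are tight.

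On each edge of $G$, choose one scaled grid segment. In local coordinates it runs from $(0,0)$ to $(20,0)$. Replace the part between $(6,0)$ and $(14,0)$ by the polygonal line

$$(6,0),\quad(15/2,\sqrt7/2),\quad(25/2,\sqrt7/2),\quad(14,0).$$

Its three pieces have lengths 2, 5, and 2. Put locations at arc lengths $0,1,\dots,9$. Those at $0,2,4,5,7,9$ are tight, and the others are loose.

Joining consecutive locations gives a graph $G'$. It arises from $G$ by inserting an even number $2\ell_e$ of vertices into each edge $e$. Inserting two vertices into an edge increases the stability number by exactly one. Hence $G$ has a stable set of size $k$ if and only if $G'$ has one of size $k'=k+\sum_e\ell_e$.

The construction has two properties.

(a) Every edge of $G'$ has length 1 and has a tight end.

(b) A tight location is at distance at least 2 from every other location not adjacent to it in $G'$.

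Property (a) is immediate. For (b), first consider unmodified grid locations. An integer point within distance less than 2 of a tight location differs from it by at most 1 in each coordinate. A point with two odd coordinates is not on the drawing. A location that differs by 1 in a single coordinate is adjacent in $G'$.

On a modified segment, the first two steps from a tight location are collinear. Every step advances by at least $3/4$ along the segment, so three or more steps span a distance greater than 2. Finally, each detour is more than 4 away from all other grid segments and their detours. This proves (b).

*Points.* Place one point at each loose location. At a tight location of degree $d$ whose neighbors in $G'$ are all loose, place $\alpha+1-d$ points. This number is positive because $\alpha\ge3$. At the two adjacent tight locations of a detour, place 1 and $\alpha-1$ points, respectively.

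A tight location and its neighbors in $G'$ then hold exactly $\alpha+1$ points. A loose location and its two neighbors hold at least $\alpha+1$ points, since one of these neighbors holds $\alpha-1$. Let $N$ be the total number of points, and put $p=N-k'$.

*Correctness.* Suppose that $G'$ has a stable set of size $k'$. Close one point at each of its locations and open all other points. Every closed point then has at least $\alpha$ open points within distance 1.

Conversely, consider a solution of radius less than 2. By (b), a closed point at a tight location has exactly $\alpha$ other points within distance less than 2, so all of them are open. Since loose locations hold only one point, no two closed points share a location. By (a), no two closed points occupy adjacent locations. At least $k'$ points are closed, and their locations form a stable set of $G'$. □

**Corollary 3.** *Fix $\alpha\ge3$ and $\varepsilon>0$, and assume $P\ne NP$. The $\alpha$-neighbor $p$-center problem on distinct rational points in the Euclidean plane has no polynomial-time $(2-\varepsilon)$-approximation algorithm. Nor does it have a polynomial-time lower bound that is always at least $1/2+\varepsilon$ times the optimal radius.*

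*Proof.* Move each point by less than $\eta$, so that the points become distinct and rational. The two cases of Theorem 2 become radius at most $1+2\eta$ and radius at least $2-2\eta$. For small enough $\eta$, either procedure would distinguish them. □

Both constants are attained. The algorithms of Chaudhuri et al. (1998) and Khuller et al. (2000) have factor 2, and half of the radius they return is a lower bound equal to at least half of the optimum.

## 7. Conclusion

For general Euclidean instances, the guarantee of $LB^*$ can be improved only by a term asymptotic to $\pi^2/p^2$. Regular polygons attain the exact rounding gap of Theorem 1, and higher dimensions are no worse. Since $R_7>1+\sqrt3$, two polygons with seven clients each already put $LB^*$ outside the guarantee of the edge-cover method. Inequalities that cut off odd cycles are therefore natural candidates for strengthening the formulation. For the planar $\alpha$-neighbor problem with $\alpha\ge3$, no polynomial-time strengthening can improve the factor one half unless $P=NP$.

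Several questions remain. Corollary 2 confines $\rho(p,0)$ to an interval of length $O(p^{-3})$ but does not give its exact value. Theorem 2 does not cover $\alpha=2$, or the model in which open points also require service. We also do not close the gap between 1.93 and 2 for the ordinary symmetric Euclidean problem.

## References

Angelidakis, H., I. Sergeev, P. Westermark. 2021. Improved approximation algorithms for two Euclidean $k$-center variants. arXiv:2112.05083.

Chaudhuri, S., N. Garg, R. Ravi. 1998. The $p$-neighbor $k$-center problem. *Inform. Processing Lett.* **65** 131–134.

Chen, R. 2021. On Mentzer's hardness of the $k$-center problem on the Euclidean plane. Technical report, Dartmouth College.

Clark, B. N., C. J. Colbourn, D. S. Johnson. 1990. Unit disk graphs. *Discrete Math.* **86** 165–177.

Elloumi, S., M. Labbé, Y. Pochet. 2004. A new formulation and resolution method for the $p$-center problem. *INFORMS J. Comput.* **16** 84–94.

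Feder, T., D. Greene. 1988. Optimal algorithms for approximate clustering. *Proc. 20th ACM Sympos. Theory Comput.* 434–444.

Gaar, E., M. Sinnl. 2022. A scaleable projection-based branch-and-cut algorithm for the $p$-center problem. *Eur. J. Oper. Res.* **303**. arXiv:2108.07045.

Gaar, E., M. Sinnl. 2023. Exact solution approaches for the discrete $\alpha$-neighbor $p$-center problem. *Networks* **82**. arXiv:2211.12908.

Garey, M. R., D. S. Johnson. 1977. The rectilinear Steiner tree problem is NP-complete. *SIAM J. Appl. Math.* **32** 826–834.

Hochbaum, D. S., D. B. Shmoys. 1986. A unified approach to approximation algorithms for bottleneck problems. *J. ACM* **33** 533–550.

Khuller, S., R. Pless, Y. J. Sussmann. 2000. Fault tolerant $K$-center problems. *Theoret. Comput. Sci.* **242** 237–245.

Krumke, S. O. 1995. On a generalization of the $p$-center problem. *Inform. Processing Lett.* **56** 67–71.

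Lee, E., V. Nagarajan, L. Wang. 2022. On some variants of Euclidean $k$-supplier. *Oper. Res. Lett.* **50**.

Mentzer, S. G. 1988. Approximability of metric clustering problems. Manuscript.

Nagarajan, V., B. Schieber, H. Shachnai. 2020. The Euclidean $k$-supplier problem. *Math. Oper. Res.* **45** 1–14.

Valiant, L. G. 1981. Universality considerations in VLSI circuits. *IEEE Trans. Comput.* **C-30** 135–140.
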